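\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\rset}{\mathbf{R}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of blow-up]%
{A Short Proof of Blow-Up\\ in the Forced Hamilton--Jacobi Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Khanin, Khmelev and Sobolevski{\u\i} showed that for the Lagrangian
  $|v|^\beta/\beta-U(x,t)$, with $U$ and $\nabla U$ bounded, the
  largest velocity that a minimizer can acquire in time~$T$ is of order
  $(\log T)^{2/\beta}$. They deduced a blow-up for the corresponding
  Hamilton--Jacobi equation. We give short proofs of these results for
  all $\beta>1$ and in all dimensions. The upper bound holds because
  $|\dot\gamma|^{\beta/2}$ has bounded mean oscillation. The lower bound
  follows from a barrier argument for the Euler--Lagrange equation and
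  needs no estimate of the action. The same argument gives blow-up as a
  full limit, at the optimal rate, for a potential that is uniformly
  Lipschitz in time.
\end{abstract}

\maketitle

\section{Introduction}

This note contains a new proof of the theorem of Khanin, Khmelev and
Sobolevski{\u\i} \cite{KKS} that a bounded potential with bounded
gradient can drive action minimizers to arbitrarily large velocities,
together with their sharp estimate of the rate of growth.

\subsection{}
Let $\alpha,\beta>1$ satisfy $\alpha^{-1}+\beta^{-1}=1$, and consider in
$\rset^d$ the equation
\begin{equation}
  \label{HJE}
  \frac{\partial S}{\partial t}+\frac1\alpha|\nabla S|^\alpha+U(x,t)=0.
\end{equation}
The potential $U$ is measurable, of class $C^1$ in~$x$, and obeys
\begin{equation}
  \label{Bound}
  0\leq U\leq C,\qquad |\nabla U|\leq C
\end{equation}
with a constant $C>0$. By the Lax--Ole{\u\i}nik formula, the value at
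$(x,t_2)$ of the solution that vanishes at time~$t_1$ is the minimum of
the action
\[
  \int_{t_1}^{t_2}\Bigl(\frac1\beta|\dot\gamma(t)|^\beta
  -U(\gamma(t),t)\Bigr)\,dt
\]
over absolutely continuous curves with $\gamma(t_2)=x$.

We call a curve $\gamma^x_{t_1,t_2}$ a \emph{minimizer} if it has the
least action among curves with the same endpoints, is at rest at
time~$t_1$, and arrives at~$x$ at time~$t_2$. The curves that realize the
Lax--Ole{\u\i}nik minimum are of this kind, since rest is the natural
boundary condition at a free end. We use the standard fact (see, e.g.,
\cite{BGH}) that the momentum $p=|\dot\gamma|^{\beta-2}\dot\gamma$ of a
minimizer is absolutely continuous and satisfies the Euler--Lagrange
equation
\begin{equation}
  \label{EL}
  \dot p=-\nabla U(\gamma,t).
\end{equation}
In particular $\gamma$ is $C^1$, and $p$ is Lipschitz with constant~$C$.

\subsection{}
Velocity bounds that do not depend on $T=t_2-t_1$ are the first step in
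the construction of stationary solutions of the randomly forced Burgers
equation on the circle \cite{EKMS}. The point of \cite{KKS} is that in
$\rset^d$ no such bound follows from~\eqref{Bound}. The logarithmic
estimate and its sharpness are also the subject of the companion paper
\cite{KKS2}. We have seen only the abstract of the latter, and our
comparisons refer to \cite{KKS}. We know of no later proof.

In \cite{KKS} the upper bound is obtained by comparing a minimizer with
its chords and following its average velocity through Taylor expansions.
The lower bound takes most of the work. The potential is a moving step of
fixed width, and the minimizer is located by treating three cases, with
four comparison curves and asymptotic expansions of their actions.
Blow-up is then obtained by placing such potentials one after another in
time, which requires two more cases.

We take three ideas from \cite{KKS}: the comparison with chords, the step
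whose velocity varies logarithmically in time, and the concatenation. The
main change is that our step has width proportional to the remaining
time. A trajectory then lies on the slope of the step at the one instant
that matters, and \eqref{EL} at that instant gives the lower bound. The
cases, comparison curves and expansions are no longer needed. For the
upper bound we read the comparison with chords as a reverse H\"older
inequality, as Cardaliaguet \cite{Car} and Cannarsa and Cardaliaguet
\cite{CC} do in regularity theory. We combine it with a refinement of
Young's inequality found in Aldaz \cite{Ald} (see also \cite{KM}) and
with the usual halving argument for functions of bounded mean oscillation
\cite{JN}.

\subsection{}
The following statements contain Theorems 1--3 of \cite{KKS}. They apply
to every minimizer, and ``large'' means larger than a number depending
only on $C$ and~$\beta$. Put
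\[
  \mu=\max(\alpha,\beta),\qquad K_1=(9\mu C)^{1/\beta},\qquad
  \kappa=\Bigl(\frac{C}{5\alpha\beta}\Bigr)^{1/\beta}.
\]

\begin{thm}
  \label{upper}
  If $U$ satisfies \eqref{Bound} and $T=t_2-t_1$ is large, then
  \[
    |\dot\gamma^x_{t_1,t_2}(t_2)|\leq K_1(\log T)^{2/\beta}
    \quad\text{for all }x\in\rset^d.
  \]
\end{thm}

\begin{thm}
  \label{lower}
  If $T=t_2-t_1$ is large and $y\in\rset^d$, then some potential on
  $\rset^d\times[t_1,t_2]$ satisfying \eqref{Bound} has
  \[
    |\dot\gamma^x_{t_1,t_2}(t_2)|\geq\kappa(\log T)^{2/\beta}
    \quad\text{whenever }|x-y|\leq T^{1/11}.
  \]
\end{thm}

In \cite{KKS} the lower bound is $2^{-\alpha}K_2(\log T)^{2/\beta}$, with
$K_2=(C\beta/5)^{1/\beta}$, on the smaller ball of radius
$\frac12K_2(\log T)^{2/\beta}$. Since $\alpha\beta\geq4$, we have
$\alpha\beta^2\leq(\alpha\beta)^2\leq2^{\alpha\beta}$, that is,
$\kappa\geq2^{-\alpha}K_2$. So nothing is lost in the constant.

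\begin{thm}
  \label{blowup}
  There is a potential on $\rset^d\times(-\infty,0]$, satisfying
  \eqref{Bound} and Lipschitz in~$t$ with constant~$C$, such that
  \[
    \liminf_{T\to\infty}
    \frac{|\dot\gamma^x_{-T,0}(0)|}{(\log T)^{2/\beta}}
    \geq11^{-2/\beta}\kappa\quad\text{for all }x\in\rset^d.
  \]
  In particular, $|\dot\gamma^x_{t,0}(0)|\to\infty$ as $t\to-\infty$.
\end{thm}

Section~\ref{s:upper} deals with Theorem~\ref{upper}, and
Section~\ref{s:lower}, which is independent of it, with Theorems
\ref{lower} and~\ref{blowup}. Section~\ref{s:conclusion} returns to some
questions raised in \cite{KKS}.

From now on we use the reversed time $s=t_2-t\in[0,T]$. We write
$\gamma(s)$ and $U(x,s)$ for the minimizer and the potential, and a dot
means $d/ds$. The action and equation~\eqref{EL} keep their form, the
boundary conditions become
\[
  \gamma(0)=x,\qquad\dot\gamma(T)=0,
\]
and the quantity to be estimated is $|\dot\gamma(0)|$.

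\section{Proof of the upper bound}
\label{s:upper}

Let $\av fI$ denote the mean of a function $f$ over an interval~$I$. For
$\beta=2$, comparison with a chord says that the variance of $\dot\gamma$
on any interval is at most~$2C$. Hence the mean velocity changes by a
bounded amount each time the interval is halved. For general~$\beta$ the
same is true of
\[
  f=|\dot\gamma|^{\beta/2}=|p|^{\alpha/2}.
\]

\begin{lm}
  \label{l:half}
  If $J$ is the left or right half of an interval $I\subset[0,T]$, then
  $|\av fJ-\av fI|\leq\sqrt{\mu C}$.
\end{lm}

\begin{proof}
For $y,z\geq0$ one has \cite[Lemma~2.1]{Ald}
\begin{equation}
  \label{young}
  \frac1\mu\bigl(y^{\beta/2}-z^{\alpha/2}\bigr)^2
  \leq\frac{y^\beta}\beta+\frac{z^\alpha}\alpha-yz.
\end{equation}
Indeed, by symmetry we may take $\mu=\beta\geq2$, and then \eqref{young}
is the weighted inequality of arithmetic and geometric means
$yz\leq\frac2\beta y^{\beta/2}z^{\alpha/2}+(1-\frac2\beta)z^\alpha$.

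Let $m=\av{|\dot\gamma|}I$. The uniform motion joining the endpoints of
$\gamma|_I$ has speed at most~$m$, and its action is at least that of
$\gamma|_I$. As $0\leq U\leq C$, this gives
$\av{|\dot\gamma|^\beta}I/\beta\leq m^\beta/\beta+C$. Averaging
\eqref{young} with $y=|\dot\gamma|$ and $z=m^{\beta-1}$, we get
\[
  \frac1\mu\av{(f-m^{\beta/2})^2}I
  \leq\frac{m^\beta}\beta+C+\frac{m^\beta}\alpha-m^\beta=C.
\]
Let $\chi=1$ on $J$ and $\chi=-1$ on $I\setminus J$. Then
$\av fJ-\av fI=\av{\chi\,(f-m^{\beta/2})}I$, and the Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Halve $[0,T]$ repeatedly, $n=\lceil\log_2T\rceil$ times, to get $2^n$
intervals of length at most~$1$. By Lemma~\ref{l:half}, the means of $f$
over any two of them differ by at most $2n\sqrt{\mu C}$. On the last one
$f\leq C^{\alpha/2}$, because $p(T)=0$ and $|\dot p|\leq C$. So
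$f\leq C^{\alpha/2}+2n\sqrt{\mu C}$ at some point of the first one. Using
$|\dot p|\leq C$ again,
\[
  |\dot\gamma(0)|=|p(0)|^{\alpha-1}\leq
  \Bigl(C+\bigl(C^{\alpha/2}+2n\sqrt{\mu C}\bigr)^{2/\alpha}\Bigr)^{\alpha-1}.
\]
As $T\to\infty$, the right-hand side is asymptotic to
$(2\sqrt{\mu C}\log_2T)^{2/\beta}$. The theorem follows since
$2/\log2<3$.
\end{proof}

\section{Construction of the potentials}
\label{s:lower}

Our potentials depend on the first spatial coordinate only. The other
components of $p$ are then constant by~\eqref{EL}, and hence zero. We may
therefore take $d=1$ and, after a translation, $y=0$.

For large $T$ set
\begin{equation}
  \label{param}
  a=T^{1/10},\qquad\ell=\log\frac Ta,\qquad
  V=\Bigl(\frac{C\ell^2}{4\alpha\beta}\Bigr)^{1/\beta},\qquad
  w=\frac{\alpha V}\ell.
\end{equation}
Since $\ell^2=0.81(\log T)^2$ and $w$ is a constant times a power
of~$\ell$, we have
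\begin{equation}
  \label{sizes}
  V\geq\kappa(\log T)^{2/\beta},\qquad wa\geq T^{1/11}.
\end{equation}
Let $\theta(s)=1$ on $[0,a]$ and $\theta(s)=\ell^{-1}\log(T/s)$ on
$[a,T]$. Our barrier is the velocity $v$, with momentum~$q$, given by
\[
  v=V\theta^\alpha,\qquad q=v^{\beta-1}=V^{\beta-1}\theta^\beta.
\]
On $(a,T]$ we have $0\leq\theta<1$ and $\dot\theta=-1/(\ell s)$, so
\begin{equation}
  \label{slopes}
  0\leq-s\dot v(s)\leq w,\qquad
  -\dot q(s)<\frac{\beta V^{\beta-1}}{\ell s}=\frac C{4ws}.
\end{equation}
The last equality is the reason for the choice of~$V$.

Fix a $C^1$ function $\varphi$ with $0\leq\varphi'\leq\frac14$ that
equals $0$ on $(-\infty,-2]$, equals $1$ on $[3,\infty)$, and has
$\varphi'=\frac14$ on $[-1,2]$. (Take $\varphi'$ linear on $[-2,-1]$ and
on $[2,3]$.) Define
\begin{equation}
  \label{pot}
  U_T(x,s)=C\varphi(\xi),\qquad\xi=\frac{x-sv(s)}{ws},\qquad
  a\leq s\leq T.
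\end{equation}
We have $\partial_x\xi=1/(ws)$ and
$\partial_s\xi=-(\xi+v/w+s\dot v/w)/s$. Since $0\leq v/w\leq\ell$, it
follows that $|\partial_s\xi|\leq(\ell+4)/a$ wherever
$\varphi'(\xi)\neq0$. Thus for large~$T$
\begin{equation}
  \label{admissible}
  0\leq U_T\leq C,\qquad0\leq\partial_xU_T\leq C,\qquad
  |\partial_sU_T|\leq C.
\end{equation}

Both remaining theorems come from the next lemma.

\begin{lm}
  \label{l:barrier}
  Let $T'\geq T$, and let $U$ be a potential on $\rset\times[0,T']$ that
  is nondecreasing in~$x$ and equals $U_T$ for $a\leq s\leq T$. If
  $\gamma$ solves \eqref{EL} with $\dot\gamma(T')=0$ and
  $|\gamma(0)|\leq wa$, then $\dot\gamma(0)\geq V$.
\end{lm}

\begin{proof}
By \eqref{EL}, $\dot\gamma$ is nonincreasing. Suppose that
$\dot\gamma(0)<V$. Then $\dot\gamma<v$ on $[0,a]$, whereas
$\dot\gamma(T)\geq0=v(T)$. So there is a first $s\in(a,T]$ with
$\dot\gamma(s)=v(s)$, and
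\[
  v(s)\leq\dot\gamma(u)\leq v(u)\qquad\text{for }0\leq u\leq s.
\]
Integrating in $u$ and using \eqref{slopes}, we find
\[
  0\leq\gamma(s)-\gamma(0)-sv(s)\leq\int_0^s\bigl(v(u)-v(s)\bigr)\,du
  =-\int_0^su\dot v(u)\,du\leq ws.
\]
As $|\gamma(0)|\leq ws$, the point $(\gamma(s),s)$ has $\xi\in[-1,2]$,
where $\varphi'=\frac14$. By \eqref{EL} and~\eqref{slopes}, the left
derivatives at~$s$ satisfy
\[
  \dot p(s)=-\frac C{4ws}<\dot q(s).
\]
This is impossible, since $p<q$ on $[0,s)$ and $p(s)=q(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
Take $U(x,s)=U_T(x,\max(s,a))$, which satisfies \eqref{Bound}
by~\eqref{admissible}. Apply Lemma~\ref{l:barrier} with $T'=T$, and
use~\eqref{sizes}.\qed

\subsection{Proof of Theorem~\ref{blowup}}
Take $T_1$ large and $T_{n+1}=(T_n+1)^{10}$, so that
$T_{n+1}\leq T_n^{11}$. The intervals $[T_n^{1/10},T_n]$ are separated by
gaps of length~$1$. Let $U=U_{T_n}$ on the $n$th interval, interpolate
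linearly in~$s$ across each gap, and keep $U$ constant in~$s$ on
$[0,T_1^{1/10}]$. By \eqref{admissible}, $U$ satisfies \eqref{Bound}, is
nondecreasing in~$x$, and is Lipschitz in~$s$ with constant~$C$.

Fix $x$ and let $T_n\leq T<T_{n+1}$. Once $T_n^{1/11}\geq|x|$,
Lemma~\ref{l:barrier} applies, with $(T_n,T)$ in place of $(T,T')$, to
every minimizer on $[0,T]$ with $\gamma(0)=x$. Together with
\eqref{sizes} it gives
\[
  \dot\gamma(0)\geq\kappa(\log T_n)^{2/\beta}
  \geq11^{-2/\beta}\kappa(\log T)^{2/\beta},
\]
as required.\qed

\section{Conclusion}
\label{s:conclusion}

The blow-up in \cite{KKS} is an upper limit, and the last section of that
paper asks whether it can be made a limit. It also asks whether
velocities can grow with~$T$ when $|\partial U/\partial t|\leq C$.
Theorem~\ref{blowup} answers both questions affirmatively, the second
with the bound understood as a Lipschitz condition: our potential is
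differentiable in time outside a discrete set of instants. By
Theorem~\ref{upper}, the order of growth in Theorem~\ref{blowup} is
optimal.

Lemma~\ref{l:barrier} does not use minimality. Theorems \ref{lower}
and~\ref{blowup} therefore hold for all solutions of the Euler--Lagrange
equation that start at rest and arrive at~$x$.

Our potentials are specially designed, and they do not bear on the
conjecture of \cite{KKS} that velocities stay bounded for a class of
random potentials. For stationary solutions of the Burgers equation on
the line under other kinds of random forcing, see \cite{BCK,Bak}.

\end{document}
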